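# A Short Proof of Learning Rates for ℓ¹-Regularized Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the learning rates obtained in [1] for least-square regression with an ℓ¹ penalty on the kernel coefficients. A sampling inequality, applied to the optimality conditions of the algorithm, bounds the empirical error and the coefficients at the same time. One symmetrization then gives the true error. No hypothesis error, polynomial reproduction formula, local empirical process bound or iteration is needed.

## 1 Introduction

This note is about the error analysis of kernel regression with an ℓ¹-regularizer. Its purpose is to prove the main theorem of [1] by an elementary argument.

Let $X\subset\mathbb R^n$ be compact and let $\rho$ be a Borel probability measure on $X\times[-M,M]$, where $M\ge1$. Write $\rho_X$ for its marginal on $X$, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $f_\rho(x)=\int y\,d\rho(y|x)$ for the regression function. Let $K$ be a continuous symmetric kernel on $X\times X$, possibly indefinite, and put $K_t=K(\cdot,t)$. Given independent samples $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$ and a parameter $\lambda>0$, the algorithm returns

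$$f_{\mathbf z,\lambda}=\sum_{i=1}^m\alpha_iK_{x_i},\qquad \alpha\in\arg\min_{a\in\mathbb R^m}\Big\{\frac1m\sum_{j=1}^m\Big(y_j-\sum_{i=1}^ma_iK(x_j,x_i)\Big)^2+\lambda\|a\|_1\Big\}.\tag{1.1}$$

Our bounds hold simultaneously for all minimizers.

Xiao and Zhou [2] obtained rates for (1.1) that deteriorate with the dimension. For smooth kernels, [1] reaches the rate $m^{\epsilon-1/2}$; see also Shi, Feng and Zhou [3]. The proof in [1] divides the error into sample, hypothesis and regularization errors. It imports a hypothesis error bound based on local polynomial reproduction and a localized uniform concentration inequality, and then improves a crude bound on the estimator by iteration. Later work treats unbounded outputs and non-smooth kernels [4], and sharpens the covering estimates and rates [5]. Song and Zhang [6] eliminate the hypothesis error, but only for kernels whose interpolation Lebesgue constants are at most one.

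We start instead from the optimality conditions of (1.1). They show that the smooth function

$$G(t)=\frac1m\sum_{j=1}^m\big(f_\rho(x_j)-f_{\mathbf z,\lambda}(x_j)\big)K(x_j,t)$$

is $O(\lambda)$ at the sample points. It is therefore small on all of $X$. This lets us compare $f_{\mathbf z,\lambda}$ directly with kernel expansions centered anywhere.

The ingredients have known sources. The closest argument is that of Bhaskar, Tang and Recht [7, Section 2]. They derive the standard slow-rate Lasso bound from the optimality conditions, and compare dual norms to pass between a grid and a continuous dictionary. Lemma 1 below is a sampling inequality of a known type, proved by the norming set idea of [8, 9]. Rieger and Zwicknagl [10] used such inequalities in learning theory. Lemma 2 is a two-sided variant of [11, Theorem 11.2], proved by the same symmetrization method. What we add is the way these ideas are combined for (1.1). Both lemmas are proved in full.

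As in [1], two conditions are placed on the inputs.

**Definition 1.** *$X$ satisfies an interior cone condition if, for some $\theta\in(0,\pi/2)$ and $R_X>0$, each $x\in X$ has a unit vector $\xi$ with*

$$\{x+v:\ |v|\le R_X,\ v\cdot\xi\ge|v|\cos\theta\}\subset X.$$

**Definition 2.** *For $\tau>0$, $\rho_X$ satisfies condition $L_\tau$ if, for some $C_\tau>0$, every open ball with center in $X$ and radius $r\le1$ has measure at least $C_\tau r^\tau$.*

Throughout, $0<\delta<1$ and

$$\Lambda=\log(8m/\delta).$$

We begin with the case of infinitely smooth kernels. Let $L_Kg=\int_XK_t\,g(t)\,d\rho_X(t)$ for $g\in L^2_{\rho_X}$.

**Theorem 1.** *Let the conditions of Definitions 1 and 2 hold, let $K\in C^\infty(X\times X)$, and let $f_\rho$ belong to the range of $L_K$. There are constants $C_*,C\ge1$, depending only on $X,\rho,K$, such that whenever $\sqrt{C_*\Lambda/m}\le\lambda\le1$, with confidence $1-\delta$,*

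$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\lambda .$$

This contains Theorem 1 of [1]. There $\lambda=m^{\epsilon/2-1/2}\le m^{\epsilon-1/2}$, and the required sample size, with the constant $C_M$ taken to be $C_*$, gives $m\lambda^2=m^\epsilon\ge C_*\Lambda$. The smallest $\lambda$ allowed here gives the rate $\sqrt{\Lambda/m}$.

## 2 Main Result

The general theorem is stated in terms of the following space.

**Definition 3.** *$\mathcal H_0$ consists of the sums $f=\sum_{j\ge1}a_jK_{t_j}$ with $t_j\in X$ and $a\in\ell^1$. The norm $\|f\|$ is the infimum of $\|a\|_1$ over all such representations, and $B_1=\{f\in\mathcal H_0:\|f\|\le1\}$.*

Fix $\kappa\ge1$ with $|K|\le\kappa$. Summing term by term gives $\|f\|_\infty\le\kappa\|f\|$, and $\|f\|_{C^s}\le\|K\|_{C^s}\|f\|$ when $K\in C^s$. For non-integer $s$, $C^s$ is the Hölder class. The approximation condition is that, for some $q\in(0,1]$ and $c_q>0$,

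$$\inf_{f\in\mathcal H_0}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|\big\}\le c_q\lambda^q\qquad\text{for all }\lambda>0.\tag{2.1}$$

For $v\in\mathbb R^k$, write $|v|_k^2=\frac1k\sum_iv_i^2$.

**Definition 4.** *For a class $\mathcal F$ of functions on $X$, $\mathcal N_2(\mathcal F,\eta)$ is the least $N$ such that, for all $k$ and all $t_1,\dots,t_k\in X$, the set $\{(g(t_i))_{i=1}^k:g\in\mathcal F\}$ can be covered by $N$ closed $|\cdot|_k$-balls of radius $\eta$.*

The capacity condition is that, for some $p\in(0,2)$ and $c_p>0$,

$$\log\mathcal N_2(B_1,\eta)\le c_p\eta^{-p}\qquad\text{for all }\eta>0.\tag{2.2}$$

**Theorem 2.** *Let the conditions of Definitions 1 and 2 hold, let $K\in C^s(X\times X)$ with $s>0$, and assume (2.1) and (2.2). Put*

$$\gamma_2=\min\Big\{\frac s\tau,1\Big\},\qquad\gamma_3=\min\Big\{\frac1{2+p},\frac{\gamma_2}{2(1-q)}\Big\},$$

*omitting the last entry if $q=1$. Let $0<\epsilon<\gamma_3$, $\vartheta=\gamma_3-\epsilon$ and $\lambda=m^{-\vartheta}$. If $m^{2\epsilon}\ge\log(8/\delta)$, then with confidence $1-\delta$,*

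$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le C\Lambda^2m^{-\Theta},\qquad\Theta=\min\{q\vartheta,\ \gamma_2-2(1-q)\vartheta\},\tag{2.3}$$

*where $C$ does not depend on $m$, $\delta$ or $\epsilon$.*

**Remark 1.** This implies Theorem 2 of [1] in full. In that theorem $\beta=\gamma_3/(2\epsilon)+1/2>1$ and $C_0\ge1$. Set $b=\log(4(\beta+1)/\delta)$, so that $b\ge\log(8/\delta)$.

- One of its requirements on the sample size is $m^{2\epsilon}>2C_0M^2(1+b)$, which implies ours.
- Its exponent is the minimum of our $\Theta$ and a third number.
- In place of $\Lambda^2$ it has the larger factor $C_0^{2\beta}M^{4\beta}(1+b)(\log(m+1)+b)^{2\max\{\beta,\,s/\tau,\,1\}}$.

Below, $U\lesssim V$ means $U\le CV$ with $C$ depending only on $X,K,M$ and the constants in the hypotheses. In particular, $C$ never depends on $m,\delta,\epsilon$ or $\lambda$.

## 3 Estimates from Sample Values

This section recovers the uniform norm and the $L^2_{\rho_X}$ norm of a function from its sample values. Call $T\subset X$ *$h$-dense* if every point of $X$ is within distance $h$ of $T$.

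**Lemma 1.** *Let $X$ satisfy an interior cone condition and let $K\in C^s(X\times X)$. There are $h_0,A>0$ such that, for $0<h\le h_0$ and every finite $h$-dense set $T\subset X$,*

$$\|g\|_\infty\le2\max_T|g|+Ah^s\|g\|\qquad\text{for all }g\in\mathcal H_0.$$

*Proof.* Let $\Gamma$ be a cone as in Definition 1, but of radius $1$. It is convex, has nonempty interior, and has diameter at most $2$. By equivalence of norms in finite dimensions, there is $D\ge1$ such that $\max_\Gamma|\nabla P|\le D\max_\Gamma|P|$ for all polynomials $P$ of degree less than $s$. Shrink $\Gamma$ by the factor $1/(4D)$ towards a point where $|P|$ is largest. The image lies in $\Gamma$, and on it $|P|\ge\frac12\max_\Gamma|P|$. It contains a closed ball whose radius $c>0$ does not depend on $P$.

Put $h_0=cR_X$. Each $x\in X$ is the vertex of a cone $\Gamma_x\subset X$ similar to $\Gamma$, of radius $h/c$. Taylor's theorem on this convex set gives a polynomial $P$ of degree less than $s$ with $E:=\max_{\Gamma_x}|g-P|\lesssim h^s\|g\|$. By scaling, $|P|\ge\frac12|P(x)|$ on some closed ball of radius $h$ in $\Gamma_x$. That ball contains a point $t\in T$, so

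$$|g(x)|\le2|P(t)|+E\le2|g(t)|+3E.\qquad\square$$

The only concentration result we quote is Hoeffding's inequality [12]. If $\xi_j$ are independent, have mean zero, and take values in intervals of lengths $l_j$, then for $t>0$,

$$\mathbb P\Big\{\Big|\sum_j\xi_j\Big|>\Big(\frac t2\sum_jl_j^2\Big)^{1/2}\Big\}\le2e^{-t}.\tag{3.1}$$

For $\mathbf x=(x_i)_{i=1}^m$, write $\langle f,g\rangle_{\mathbf x}=\frac1m\sum_if(x_i)g(x_i)$ and $\|g\|_{\mathbf x}^2=\langle g,g\rangle_{\mathbf x}$.

**Lemma 2.** *Let $\mathcal F$ be a class of Borel functions bounded in absolute value by $B$ and separable in the uniform norm. Let $\eta>0$, $N=\mathcal N_2(\mathcal F,\eta)<\infty$ and $t\ge1$. With probability at least $1-4Ne^{-t}$,*

$$\big|\|g\|_{\mathbf x}-\|g\|_\rho\big|\le2\eta+3B\sqrt{t/m}\qquad\text{for all }g\in\mathcal F.\tag{3.2}$$

*Proof.* Separability makes the events below measurable. Let $\mathbf x'$ be an independent copy of $\mathbf x$. We first show that, with probability at least $1-2Ne^{-t}$,

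$$\big|\|g\|_{\mathbf x}-\|g\|_{\mathbf x'}\big|\le2\eta+B\sqrt{2t/m}\qquad\text{for all }g\in\mathcal F.\tag{3.3}$$

Swapping each pair $x_i,x_i'$ according to an independent fair sign $\sigma_i$ preserves the joint law. So we may fix the $2m$ points and treat only the signs as random. Cover the value vectors of $\mathcal F$ at these points by $N$ balls of radius $\eta$. By truncation, we may take their centers $(v,v')$ in $[-B,B]^{2m}$.

The swaps turn a center $(v,v')$ into a vector $(w,w')$ with

$$|w|_m^2-|w'|_m^2=\frac1m\sum_i\sigma_i(v_i^2-v_i'^2).$$

Moreover,

$$\frac1m\sum_i(v_i^2-v_i'^2)^2\le B^2(|v|_m^2+|v'|_m^2)\le B^2(|w|_m+|w'|_m)^2.$$

Apply (3.1) and factor the difference of squares. With probability at least $1-2Ne^{-t}$, all $N$ centers satisfy $\big||w|_m-|w'|_m\big|\le B\sqrt{2t/m}$. For each $g\in\mathcal F$, its swapped value vector $(u,u')$ has a center with $|u-w|_m^2+|u'-w'|_m^2\le2\eta^2$. Hence $|u-w|_m+|u'-w'|_m\le2\eta$, and (3.3) follows.

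Next, for a fixed $g\in\mathcal F$ with $\|g\|_\rho>0$,

$$\mathbb E\big(\|g\|_{\mathbf x'}-\|g\|_\rho\big)^2\le\frac{\operatorname{Var}(\|g\|_{\mathbf x'}^2)}{\|g\|_\rho^2}\le\frac{B^2}m.$$

Thus $\big|\|g\|_{\mathbf x'}-\|g\|_\rho\big|\le B\sqrt{2/m}$ with probability at least $1/2$. This is trivially true also when $\|g\|_\rho=0$.

Now fix an $\mathbf x$ for which some $g$ violates (3.2). Since $\sqrt{2t}+\sqrt2\le3\sqrt t$, the same $g$ violates (3.3) with probability at least $1/2$ over $\mathbf x'$. By Fubini's theorem, (3.2) fails with probability at most $4Ne^{-t}$. $\square$

## 4 Error Bound in the Empirical Norm

The next proposition is deterministic and is the main step. It replaces both the hypothesis error estimate and the iteration of [1]. In empirical inner products, $y$ stands for the vector $(y_j)_{j=1}^m$.

**Proposition 1.** *Suppose that, for some $\omega\ge0$, the sample satisfies*

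$$\|g\|_\infty\le2\max_i|g(x_i)|+\omega\|g\|\qquad\text{for all }g\in\mathcal H_0,\tag{4.1}$$

$$|\langle y-f_\rho,K_{x_i}\rangle_{\mathbf x}|\le\lambda/4\qquad\text{for }i=1,\dots,m.\tag{4.2}$$

*Then for every $f\in\mathcal H_0$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_{\mathbf x}^2+\frac\lambda2\|\alpha\|_1\le\big(\|f-f_\rho\|_{\mathbf x}+\omega\|f\|\big)^2+3\lambda\|f\|.\tag{4.3}$$

*Proof.* Put $u=f_\rho-f_{\mathbf z,\lambda}$ and $G(t)=\langle u,K_t\rangle_{\mathbf x}$. Minimality in the $i$-th coordinate of (1.1) says that $\langle y-f_{\mathbf z,\lambda},K_{x_i}\rangle_{\mathbf x}$ lies in $[-\lambda/2,\lambda/2]$, and equals $\frac\lambda2\operatorname{sign}\alpha_i$ when $\alpha_i\ne0$. By (4.2), $G(x_i)$ differs from this number by at most $\lambda/4$. Therefore

$$\max_i|G(x_i)|\le\frac{3\lambda}4,\qquad\langle u,f_{\mathbf z,\lambda}\rangle_{\mathbf x}=\sum_i\alpha_iG(x_i)\ge\frac\lambda4\|\alpha\|_1.$$

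Since $K$ is symmetric, $G=\frac1m\sum_ju(x_j)K_{x_j}$ lies in $\mathcal H_0$, with $\|G\|\le\|u\|_{\mathbf x}$. For any representation $f=\sum_ja_jK_{t_j}$ we have $\langle u,f\rangle_{\mathbf x}=\sum_ja_jG(t_j)$. So (4.1), applied to $G$, gives

$$\langle u,f\rangle_{\mathbf x}\le\|f\|\,\|G\|_\infty\le\|f\|\Big(\frac{3\lambda}2+\omega\|u\|_{\mathbf x}\Big).$$

Writing $u=(f_\rho-f)+f-f_{\mathbf z,\lambda}$ and taking the inner product with $u$, we obtain

$$\|u\|_{\mathbf x}^2\le\|u\|_{\mathbf x}\big(\|f-f_\rho\|_{\mathbf x}+\omega\|f\|\big)+\frac{3\lambda}2\|f\|-\frac\lambda4\|\alpha\|_1.$$

The inequality $ab\le(a^2+b^2)/2$, used on the first term on the right, yields (4.3). $\square$

## 5 Strong Bound without Iteration

It remains to check that (4.1) and (4.2) are likely, and to pass from $\|\cdot\|_{\mathbf x}$ to $\|\cdot\|_\rho$.

**Proposition 2.** *Let $X,\rho,K$ be as in Theorem 2. There is $C_*\ge1$, independent of $m,\delta,\lambda$, with the following property. If $0<\lambda\le1$ and $m\lambda^2\ge C_*\Lambda$, then with confidence $1-\delta$,*

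$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\lesssim\Delta+(\eta\Delta/\lambda)^2,\tag{5.1}$$

*where*

$$\eta=\max\{\lambda,m^{-1/(2+p)}\},\qquad\Delta=\lambda^q+\lambda^{2q-2}\big(\eta^2+(\Lambda/m)^{2s/\tau}\big).$$

*Proof.* Put $R=\lambda^{q-1}\ge1$. By (2.1), fix a nonrandom $f\in\mathcal H_0$ with $\|f-f_\rho\|_\rho^2\le2c_q\lambda^q$ and $\|f\|\le2c_qR$. We use three events.

*The sample is dense.* Let $r=(\Lambda/(C_\tau m))^{1/\tau}$. Since $\Lambda/m\le1/C_*$, a large $C_*$ ensures $r\le\min\{1,h_0/3\}$. Choose a maximal set of points in $X$ at mutual distances at least $2r$. The open balls of radius $r$ about them are disjoint and each has measure at least $\Lambda/m$, so there are at most $m$ of them. Each misses the sample with probability at most $e^{-\Lambda}$. If none does, the sample is $3r$-dense. By Lemma 1, (4.1) then holds with $\omega=A(3r)^s\lesssim(\Lambda/m)^{s/\tau}$. The failure probability is at most $me^{-\Lambda}$.

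*The noise is small.* Condition on $\mathbf x$ and fix $i$. The variables $(y_j-f_\rho(x_j))K(x_j,x_i)$ are independent, have mean zero, and lie in intervals of length $2M\kappa$. If $C_*\ge32M^2\kappa^2$, then (3.1) and a union over $i$ show that (4.2) fails with probability at most $2me^{-\Lambda}$.

*The two norms are close.* The class $\mathcal F=B_1\cup\{(f-f_\rho)/R\}$ is bounded by $\kappa+2c_q\kappa+M$. It is separable because $B_1\subset C(X)$. Since $\eta^{-p}\le m\eta^2$ and $\Lambda\le m\eta^2$, condition (2.2) gives $t:=\Lambda+\log\mathcal N_2(\mathcal F,\eta)\lesssim m\eta^2$. By Lemma 2, except with probability $4e^{-\Lambda}$,

$$\big|\|g\|_{\mathbf x}-\|g\|_\rho\big|\lesssim\eta\qquad\text{for all }g\in\mathcal F.\tag{5.2}$$

The three failure probabilities add up to at most $7me^{-\Lambda}<\delta$. Suppose that all three events occur. Then (5.2) gives $\|f-f_\rho\|_{\mathbf x}^2\lesssim\lambda^q+R^2\eta^2\le\Delta$, so the right side of (4.3) is $\lesssim\Delta$. For $g=f_{\mathbf z,\lambda}-f$ it follows that

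$$\|g\|_{\mathbf x}\lesssim\sqrt\Delta,\qquad\|g\|\le\|\alpha\|_1+\|f\|\lesssim\Delta/\lambda.$$

Applying (5.2) to $g/\|g\|$, if $g\neq0$, gives $\|g\|_\rho\lesssim\sqrt\Delta+\eta\Delta/\lambda$. Since also $\|f-f_\rho\|_\rho\lesssim\sqrt\Delta$, we obtain (5.1). $\square$

Both theorems now follow by substitution.

**Proof of Theorem 2.** The hypotheses give

$$\Lambda\le(1+\log m)\,m^{2\epsilon},\qquad m\lambda^2\ge m^{p/(2+p)}m^{2\epsilon}.$$

Hence $m\lambda^2\ge C_*\Lambda$ for all $m\ge m_0$, where $m_0$ depends only on $p$ and $C_*$. For such $m$, Proposition 2 applies, and $\eta=\lambda$ because $\vartheta<1/(2+p)$. Since $1\le\Lambda\le m$, we have $(\Lambda/m)^{2s/\tau}\le(\Lambda/m)^{\gamma_2}\le\Lambda m^{-\gamma_2}$. Thus

$$\Delta\le2m^{-q\vartheta}+\Lambda m^{2(1-q)\vartheta-\gamma_2}\le3\Lambda m^{-\Theta}.$$

The definition of $\gamma_3$ ensures $0\le\Theta\le1$. So $\Delta+\Delta^2\le12\Lambda^2m^{-\Theta}$, which proves (2.3).

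If $m<m_0$, comparison with $a=0$ in (1.1) gives $\|\alpha\|_1\le M^2/\lambda\le M^2m_0$. The squared error is then at most $(M+\kappa M^2m_0)^2$, while $\Lambda^2m^{-\Theta}\ge1/m_0$. Enlarging $C$ covers this case. $\square$

**Proof of Theorem 1.** Fix an integer $s\ge\max\{2n,\tau\}$. By Proposition 3 in the appendix, (2.1) and (2.2) hold with $q=p=1$. Since $m^{-1/2}\le\lambda\le1$, we have $\eta^2=\max\{\lambda^2,m^{-2/3}\}\le\lambda$. Also $(\Lambda/m)^{2s/\tau}\le\Lambda/m\le\lambda$. So $\Delta\le3\lambda$, and the right side of (5.1) is at most $12\lambda$. $\square$

## 6 Appendix

The following two facts are used only for Theorem 1.

**Proposition 3.**

(i) *If $f_\rho=L_Kg$ with $g\in L^2_{\rho_X}$, then (2.1) holds with $q=1$.*

(ii) *If $X$ satisfies an interior cone condition and $K\in C^s(X\times X)$ with $s\ge2n$, then (2.2) holds with $p=1$.*

*Proof.* (i) Partition $X$ into finitely many nonempty Borel sets $X_j$ and choose $t_j\in X_j$. The function $\sum_j\big(\int_{X_j}g\,d\rho_X\big)K_{t_j}$ has $\mathcal H_0$-norm at most $\|g\|_\rho$. By uniform continuity of $K$, it tends uniformly to $L_Kg$ as the diameters tend to zero. The infimum in (2.1) is therefore at most $\lambda\|g\|_\rho$.

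(ii) Let $0<\eta\le1$ and $h=h_0\eta^{1/s}$. Since $X$ is bounded, it has an $h$-dense subset $T$ with $|T|\lesssim\eta^{-n/s}\le\eta^{-1/2}$. Divide $[-\kappa,\kappa]$ into at most $3\kappa/\eta$ intervals of length at most $\eta$. Suppose that two functions in $B_1$ take values in the same interval at each point of $T$. By Lemma 1, they differ uniformly by at most $A'\eta$, where $A'=\max\{\kappa,2+2Ah_0^s\}$. Hence

$$\log\mathcal N_2(B_1,A'\eta)\le|T|\log(3\kappa/\eta)\lesssim1/\eta.$$

For radii larger than $A'$, the single ball centered at zero suffices. $\square$

## References

[1] Learning Rates of Least-Square Regression with ℓ¹-Regularizer, manuscript.

[2] Q. W. Xiao and D. X. Zhou, Learning by nonsymmetric kernels with data dependent spaces and ℓ¹-regularizer, Taiwanese J. Math. 14 (2010), 1821–1836.

[3] L. Shi, Y. L. Feng and D. X. Zhou, Concentration estimates for learning with ℓ¹-regularizer and data dependent hypothesis spaces, Appl. Comput. Harmon. Anal. 31 (2011), 286–302.

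[4] Z. C. Guo and L. Shi, Learning with coefficient-based regularization and ℓ¹-penalty, Adv. Comput. Math. 39 (2013), 493–510.

[5] L. Shi, X. Huang, Y. Feng and J. A. K. Suykens, Sparse kernel regression with coefficient-based $\ell_q$-regularization, J. Mach. Learn. Res. 20(161) (2019), 1–44.

[6] G. Song and H. Zhang, Reproducing kernel Banach spaces with the ℓ¹ norm II: error analysis for regularized least square regression, Neural Comput. 23 (2011), 2713–2729.

[7] B. N. Bhaskar, G. Tang and B. Recht, Atomic norm denoising with applications to line spectral estimation, IEEE Trans. Signal Process. 61 (2013), 5987–5999; arXiv:1204.0562.

[8] K. Jetter, J. Stöckler and J. D. Ward, Error estimates for scattered data interpolation on spheres, Math. Comp. 68 (1999), 733–747.

[9] H. Wendland, Local polynomial reproduction and moving least squares approximation, IMA J. Numer. Anal. 21 (2001), 285–300.

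[10] C. Rieger and B. Zwicknagl, Deterministic error analysis of support vector regression and related regularized kernel methods, J. Mach. Learn. Res. 10 (2009), 2115–2132.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, A Distribution-Free Theory of Nonparametric Regression, Springer, New York, 2002.

[12] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13–30.
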